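# THE PRICE OF INTEGRATING OUT MEANING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A generator that picks one of $K$ meanings before writing needs $\log K$ bits to remember its choice. A next-token model must recover that choice from the words. We determine the memory this requires. When the evidence spans $d$ dimensions and is spread evenly over $T$ words, the answer is $\frac d2\log T+O(1)$ bits. The case $d=K-1$ is, to leading order, the worst possible. We also describe the models that have less memory. Between $\frac r2\log T$ and $\frac{r+1}2\log T$ bits, the best recurrent model is asymptotically as good as an observer who can watch $r$ directions of evidence at a time, and no better. Optimal loss is therefore a staircase in memory, with each drop confined to $O(1)$ bits. As a consequence, form can displace meaning even when both have equal weight and the whole latent plan fits in memory. The main tool is a discrete Krylov estimate for finite-state machines.

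```
 optimal loss
   L_0 |--------+
   L_1 |        +--------+
   L_2 |                 +--------+
     0 |                          +--------
       0        1        2        3    memory, in units of (1/2) log T
```

Figure 1: Memory is useful only in whole units. The sketch shows the limit proved in Theorem 3 and Corollary 2 for $d=3$.

## 1 INTRODUCTION

One can write by choosing a message and then wording it. One can also choose each word from the words already written. The two procedures can produce the same law on texts, but they remember different things. The first stores a decision. The second stores a belief about a decision it never explicitly made.

*Meaning Before Words* (Anonymous, 2027) compares these procedures. Its Proposition 1 shows that integrating out a latent meaning preserves the law, provided the posterior is updated after every token. Its Theorem 3 shows that a small memory can prefer form to meaning, in a model where the context is compressed once and form queries have greater weight. Between these results lies the question that motivates a meaning-first design: *how much memory does it take to keep updating the posterior, and what is lost without it?*

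We answer both parts for languages in which each word carries a little evidence. The cost comes from the updating. The final posterior can be stored to any fixed accuracy in $O(1)$ bits, but accumulating it takes $\frac12\log T$ bits per dimension. No coding scheme reduces this price, and a fixed fraction of the price buys nothing in the limit. These claims cover arbitrary nonlinear and time-dependent updates.

Table 1: Questions, assumptions, and results. The number of meanings is fixed as $T$ grows.

| Question | Required assumption | Conclusion |
|---|---|---|
| What does marginalization cost? | Diffuse evidence in $d$ dimensions | $\frac d2\log T+O(1)$ bits. |
| Can it cost more? | Any faithful generator with bounded wording memory | At most $\frac{K-1}2\log T+O(\log\log T)$ bits. |
| Can dimensions share memory? | $o(T^{(r+1)/2})$ states | At most $r$ dimensions' worth of information survive. |
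| What is the best smaller model? | A budget between two thresholds | An observer watching $r$ directions. |
| Must form outweigh meaning to displace it? | Many equally weighted form coordinates | No. |

## 2 A SMALL MODEL OF MEANING AND MEMORY

We write $\log$ for the base-two logarithm. Memory is measured in bits, and entropies and divergences in nats.

**Two ways to generate.** A *meaning-first generator* draws $Z\in\{1,\dots,K\}$ from a positive prior $\pi$ and then draws a text from $\mathbb P_Z$. It is *faithful* if the text determines $Z$. Its text law is $\mathbb P=\sum_z\pi(z)\mathbb P_z$.

A *token machine* has a fixed initial state and updates
$$H_t=a_t(H_{t-1},Y_t).$$
It predicts $Y_t$ by a law $q_t(\cdot\mid H_{t-1})$, which defines a text law $\mathbb Q$. Each $H_t$ takes at most $W$ values, and the *memory* is $C=\log W$. The maps $a_t,q_t$ are arbitrary and may depend on the language and its length. The *loss* is the excess sequence log loss $D_{\mathrm{KL}}(\mathbb P\|\mathbb Q)$. Random updates cannot improve the optimal teacher-forced loss, since one can fix the best seed.

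**Spread the evidence over the words.** Fix a positive law $p$ on a finite vocabulary. Fix features $\phi(a)\in\mathbb R^d$ with
$$\mathbb E_p\phi=0,\qquad \mathbb E_p\phi\phi^\top=I,\qquad b=\max_a|\phi(a)|.\tag{1}$$
Give meaning $z$ a vector $\theta_z$, and assume these vectors affinely span $\mathbb R^d$. For large $T$, the *diffuse language of dimension $d$* draws $Z\sim\pi$, then $T$ independent words from
$$p_Z(a)=p(a)\Big(1+\frac{\langle\theta_Z,\phi(a)\rangle}{\sqrt T}\Big),\tag{2}$$
and then one last token that states $Z$.

This generator is faithful and remembers only $Z$. Each word says almost nothing about $Z$. Together, the words identify it with high probability when the $\theta_z$ are far apart. With $K$ words in the vocabulary, one can take $d=K-1$.

## 3 WHEN MARGINALIZATION IS EXPENSIVE

**Theorem 1 (The price of integrating out meaning).** *For every diffuse language of dimension $d\ge1$ there is $\varepsilon_0>0$ with the following property. For each fixed $\varepsilon\in(0,\varepsilon_0)$, the least memory of a token machine with loss at most $\varepsilon$ is*
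$$\frac d2\log T+O(1).\tag{3}$$

The next result shows that $d=K-1$ is extremal.

**Proposition 1 (No faithful generator costs much more).** *Consider a faithful generator of length-$T$ texts in which each $\mathbb P_z$ is the law of a token machine with $c$ bits. For every $\varepsilon\in(0,1)$, some token machine has loss at most $\varepsilon$ and memory at most*
$$Kc+\log K+(K-1)\log\Big(2+\sqrt{T/\varepsilon}\,\ln\frac{2KT}{\varepsilon}\Big).\tag{4}$$

**What the results say.** A $k$-bit meaning costs $k$ bits when it is chosen first. When it is integrated out, its worst-case cost at small fixed loss is $(\frac{2^k-1}2+o(1))\log T$ bits. Appendix C proves both results.

## 4 WHAT A FINITE STATE CAN AND CANNOT RETAIN

A counter with $O(\sqrt n)$ states can follow one coordinate of a sum of $n$ features. One might hope to follow many coordinates approximately by superposing them in a single state. The following bound rules out any asymptotic gain.

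Run a machine on $n$ independent words from $p$. Put $\xi_t=\phi(Y_t)$ and
$$J=\operatorname{Cov}\Big(\mathbb E\Big[n^{-1/2}\sum_{t=1}^n\xi_t\ \Big|\ H_n\Big]\Big).\tag{5}$$
This is the Fisher information that the final state carries about $\theta$ at zero, in the model (2) with $T=n$. The full word sequence has information $I$.

**Theorem 2 (Information comes in whole dimensions).** *Every machine with $W$ states has $0\preceq J\preceq I$. For each integer $0\le r<d$,*
$$\operatorname{tr}J\le r+6d^2\Big[W\Big(\frac b{\sqrt n}\Big)^{r+1}\Big]^{1/(r+3)}.\tag{6}$$

**Why the bound holds.** The machine's forecast of its final statistic is a martingale with at most $W$ values at each time. If the trace exceeds $r$ by a constant, this martingale must often move by about $n^{-1/2}$ in $r+1$ independent directions. Lemma 1 in Appendix A shows that it then needs order $n^{(r+1)/2}$ values.

The scalar case gives an explicit bound for the coin problem of streaming complexity.

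**Corollary 1 (One coin).** *Let $0<\beta\le1/4$. A machine with $W$ states reads $n$ independent flips and accepts or rejects. Its acceptance probabilities at head probabilities $\frac12+\beta$ and $\frac12-\beta$ differ by at most $6\beta(nW)^{1/3}$.*

At $\beta=\Theta(n^{-1/2})$, constant advantage thus needs $\Omega(\sqrt n)$ states, which is the order used by a counter.

## 5 WHEN MEMORY BECOMES ATTENTION

**Define the limiting observer.** Let
$$\mathcal F_r=\{J:0\preceq J\preceq I,\ \operatorname{tr}J\le r\}.$$
This is the convex hull of the orthogonal projections of rank at most $r$, because the polytope of possible eigenvalue vectors has $0$–$1$ vertices. An *$r$-policy* observes
$$dX_s=J_s\theta_Z\,ds+J_s^{1/2}dB_s,\qquad X_0=0,\quad 0\le s\le1,\tag{7}$$
where $B$ is a standard Brownian motion. The policy splits $[0,1]$ into finitely many equal rounds. Before each round it chooses a constant $J_s\in\mathcal F_r$, using its past observations and independent randomness. Its memory is unlimited. With $A_s=\int_0^sJ_u\,du$, its posterior is
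$$\mu_s(z)\propto\pi(z)\,\ell_z(X_s,A_s),\qquad \ell_z(x,A)=\exp\big(\langle\theta_z,x\rangle-\tfrac12\theta_z^\top A\theta_z\big).\tag{8}$$

A budget $C_T$ lies *on stair $r$*, for $0\le r\le d$, if
$$C_T-\tfrac r2\log T\to+\infty\quad\text{and, when } r<d,\quad C_T-\tfrac{r+1}2\log T\to-\infty.$$
The limits may be taken along a subsequence of lengths.

**Theorem 3 (The memory staircase).** *Fix a diffuse language and continuous concave functions $f,g$ on the simplex of posteriors. For a token machine, let $\nu_t=\mathbb P(Z\in\cdot\mid H_t)$. If $C_T$ lies on stair $r$, then*
$$\min_{C\le C_T}\mathbb E\Big[\frac1T\sum_{t=0}^{T-1}f(\nu_t)+g(\nu_T)\Big]\ \longrightarrow\ \inf_{r\text{-policies}}\mathbb E\Big[\int_0^1f(\mu_s)\,ds+g(\mu_1)\Big].\tag{9}$$

The Bayes risk of any bounded decision problem is continuous and concave in the posterior. The theorem therefore covers semantic decisions made during the text and after its $T$ words. It also covers next-token prediction.

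**Corollary 2 (Loss is unwatched variance).** *On stair $r$, the optimal loss converges to*
$$L_r=\inf_{r\text{-policies}}\frac12\,\mathbb E\int_0^1\operatorname{tr}\big[(I-J_s)\operatorname{Cov}_{\mu_s}(\theta)\big]\,ds.\tag{10}$$
*Moreover, $L_0>L_1>\dots>L_d=0$.*

For example, take $d\ge2$. Raising memory from $0.51\log T$ to $0.99\log T$ bits nearly squares the number of states and leaves the limiting loss unchanged. Raising it to $1.01\log T$ strictly lowers the loss. Appendices B and C give the proofs.

## 6 WHEN EQUALLY WEIGHTED FORM DISPLACES MEANING

The forgetting theorem of Anonymous (2027) needs two conditions. Each form query must outweigh the semantic query, and the memory must be too small to hold all source bits. With diffuse evidence, neither is needed.

Read $Z$ as a plan with $d$ coordinates $\theta^{(1)},\dots,\theta^{(d)}$. The sign of the first coordinate is a fact. The other coordinates control style.

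**Theorem 4 (Forgetting at equal weights).** *For every integer $r\ge1$ and $\eta\in(0,1/2)$, there is a diffuse language, symmetric in its independent plan coordinates, whose fact is a fair bit and for which the following hold.*

1. *A machine with $\frac12\log T+O(1)$ bits recovers the fact from the $T$ words with error at most $\eta$, for all large $T$.*
2. *On stair $r$, every sequence of machines with loss within $o(1)$ of optimal has Bayes error at least $\frac12-\eta-o(1)$ on the fact, given $H_T$.*

The plan has a fixed number of bits, while the memory tends to infinity. The scarce resource is the number of directions that can be watched at once. Watching a direction has diminishing returns, so the optimum divides its attention almost evenly. With enough style coordinates, the fact receives almost none. Appendix D gives the proof.

## 7 RELATION TO PRIOR WORK AND SCOPE

**Generating can be cheaper than predicting.** Löhr & Ay (2009) compare generative and predictive models, and Marzen & Crutchfield (2017) relate predictive memory to the dimension of a set of beliefs. Feng & Meng (2026) bound recursive memory for prediction and generation. Zhang & Alanwar (2026) trade plans against executor states under exact conservation constraints. Arnon et al. (2026) study the computational cost of removing private state when the prefix remains readable. Our results concern memory when the prefix cannot be reread.

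**Logarithmic lower bounds for coins are known.** Finite-memory testing goes back at least to Hellman & Cover (1970). The closest results concern the coin problem of Brody & Verbin (2010). Braverman, Garg & Woodruff (2020) prove an $\Omega(\log n)$-bit bound at bias of order $n^{-1/2}$, with direct-sum extensions. Braverman, Garg & Zamir (2021) show that polynomial width becomes necessary at bias exponent $1/3$. That exponent in Corollary 1 is theirs. These works characterize memory up to a constant *factor*. To our knowledge, the multidimensional thresholds with *additive* constant error, the flat stairs between them, and the limit (9) are new. In spirit, (9) resembles the reduction of turnstile algorithms to linear sketches by Li et al. (2014).

**Several tools are borrowed.** Lemma 1 adapts the convex-function method behind Krylov's (1976) parabolic estimate. Kuo & Trudinger (1990) give related estimates for difference operators. The limiting problem is sequential experimental design in the sense of Chernoff (1959). Appendix B combines Lindeberg replacement with the smoothing of value functions used by Krylov (1997); see also Dolinsky et al. (2012). The weight floor in Proposition 1 follows Herbster & Warmuth (1998).

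**The assumptions limit the claims.** Theorems 1, 3 and 4 fix the language parameters as $T$ grows. We do not describe the loss inside the $O(1)$-bit transition windows. The worst-case upper and lower bounds differ by $O(\log\log T)$ bits. A language that announces its meaning in the first token does not pay this price. The lower bounds also do not restrict a Transformer that keeps its whole context.

## 8 CONCLUSION

Integrating out a meaning preserves the law of a text but changes the memory needed to produce it. For diffuse evidence, each dimension costs half a logarithm of the length. A smaller model must choose which directions to watch, and the next-token objective can then neglect a fact that is as salient as any feature of style. A generator that decides first avoids this cost.

## A PROOF OF THE INFORMATION BOUND

### A.1 A KRYLOV ESTIMATE FOR MACHINES

Run a $W$-state machine on $n$ independent words from $p$. Let $G\in\mathbb R^d$ be a function of $H_n$ with $\mathbb EG=0$ and $\mathbb E|G|^2\le d$. Define
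$$M_t=\mathbb E[G\mid Y_{\le t}],\qquad \Gamma_t=\mathbb E[M_{t+1}\xi_{t+1}^\top\mid H_t].$$
Future words are independent of the past, so $M_t$ is a function of $H_t$. The coordinates of $\xi_{t+1}$ are centered and orthonormal. Bessel's inequality therefore gives
$$\sum_{t=0}^{n-1}\mathbb E\|\Gamma_t\|_F^2\le\sum_{t=0}^{n-1}\mathbb E|M_{t+1}-M_t|^2=\mathbb E|G|^2.\tag{11}$$

**Lemma 1.** *Let $1\le m\le d$, and let $\Delta_t$ be the product of the $m$ largest singular values of $\Gamma_t$. Then*
$$\sum_{t=0}^{n-1}\mathbb E\,\Delta_t^{1/(m+1)}\le2d\,(nWb^m)^{1/(m+1)}.\tag{12}$$

*Proof.* Set $\kappa=1/(nWb^m)$ and $\gamma_t=(\kappa\Delta_t)^{1/(m+1)}$. A subscript $t,h$ denotes the value of a quantity at a reachable state $H_t=h$, or conditioning on that state.

*Construct a potential.* We define functions $\psi_t$ on $\mathbb R^d$ backward in time, together with their conjugates
$$u_t(x)=\sup_\lambda\{\langle\lambda,x\rangle-\psi_t(\lambda)\}.$$
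Start with $\psi_n(\lambda)=|\lambda|^2/2$. Given $\psi_{t+1}$, put
$$D(\lambda)=u_{t+1}(M_{t+1})+\psi_{t+1}(\lambda)-\langle\lambda,M_{t+1}\rangle,$$
which is nonnegative by the definition of $u_{t+1}$. Then set
$$\psi_t(\lambda)=\psi_{t+1}(\lambda)+\max_h\big(\gamma_{t,h}-\mathbb E_{t,h}D(\lambda)\big)_+ .\tag{13}$$
Each $\psi_t$ is finite and at least $\psi_n$, so each $u_t$ is finite.

*The potential increases along the martingale.* For every $h$ and $\lambda$, equation (13) and the martingale property give
$$\psi_t(\lambda)\ge\gamma_{t,h}+\langle\lambda,M_{t,h}\rangle-\mathbb E_{t,h}u_{t+1}(M_{t+1}).$$
Hence $u_t(M_{t,h})\le\mathbb E_{t,h}u_{t+1}(M_{t+1})-\gamma_{t,h}$. Take expectations and sum over $t$. Since $M_0=0$ and $u_n(x)=|x|^2/2$,
$$\sum_t\mathbb E\gamma_t\le\tfrac12\mathbb E|G|^2-u_0(0)\le\tfrac d2+\inf_\lambda\psi_0(\lambda).\tag{14}$$

*Each state changes $\psi$ on a small set.* Suppose the term for $h$ in (13) is positive at $\lambda$. Then $\Delta_{t,h}>0$ and $\mathbb E_{t,h}D(\lambda)<\gamma_{t,h}$. Because $D\ge0$ and $|\xi_{t+1}|\le b$,
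$$b\gamma_{t,h}\ge\big|\mathbb E_{t,h}[D(\lambda)\xi_{t+1}]\big|=\big|c_{t,h}-\Gamma_{t,h}^\top\lambda\big|,$$
where $c_{t,h}=\mathbb E_{t,h}[u_{t+1}(M_{t+1})\xi_{t+1}]$ does not depend on $\lambda$.

Let $s_1\ge s_2\ge\cdots$ be the singular values of $\Gamma_{t,h}$. In the corresponding orthonormal basis, coordinate $i\le m$ of $\lambda$ is confined to an interval of length $2b\gamma_{t,h}/s_i$. The standard normal density is below $1/2$. A vector $\Lambda\sim N(0,I)$ therefore satisfies these constraints with probability at most $(b\gamma_{t,h})^m/\Delta_{t,h}$.

The term for $h$ never exceeds $\gamma_{t,h}$. Its mean at $\Lambda$ is thus at most $b^m\gamma_{t,h}^{m+1}/\Delta_{t,h}=\kappa b^m$. Bound the maximum in (13) by a sum. There are at most $nW$ pairs $(t,h)$, so
$$\inf\psi_0\le\mathbb E\psi_0(\Lambda)\le\tfrac d2+nW\kappa b^m=\tfrac d2+1.$$
Now (14) gives $\sum_t\mathbb E\gamma_t\le d+1\le2d$, which is (12). □

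### A.2 PROOF OF THEOREM 2

*Proof.* Take $G=\mathbb E[n^{-1/2}\sum_t\xi_t\mid H_n]$. Jensen's inequality gives $J=\mathbb EGG^\top\preceq I$, so Lemma 1 applies.

Let $\Gamma=\sqrt n\,\Gamma_t$ at an independent uniform time $t\in\{0,\dots,n-1\}$. Then
$$J=n^{-1/2}\sum_{t=1}^n\mathbb E[G\xi_t^\top]=\mathbb E\Gamma,\qquad \mathbb E\|\Gamma\|_F^2\le\operatorname{tr}J\le d,$$
where the inequality is (11).

Put $m=r+1$ and $\omega=W(b/\sqrt n)^m$. Let $s$ be the $m$th singular value of $\Gamma$. Lemma 1 gives $\mathbb Es^{m/(m+1)}\le2d\,\omega^{1/(m+1)}$. For any $R>0$, the cases $s\le R$ and $s>R$ show that
$$s\le R^{1/(m+1)}s^{m/(m+1)}+s^2/R.$$
Choosing $R=\omega^{-1/(m+2)}$ yields $\mathbb Es\le3d\,\omega^{1/(m+2)}$.

A trace is at most the sum of the singular values, so $\operatorname{tr}\Gamma\le\sqrt r\,\|\Gamma\|_F+d\,s$. Taking expectations,
$$\operatorname{tr}J\le\sqrt{r\operatorname{tr}J}+3d^2\omega^{1/(r+3)}\le\tfrac12(r+\operatorname{tr}J)+3d^2\omega^{1/(r+3)}.$$
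Rearranging gives (6). □

### A.3 PROOF OF COROLLARY 1

*Proof.* At head probability $q\in[1/4,3/4]$, use $\xi_t=(Y_t-q)/\sqrt{q(1-q)}$, so that $b\le\sqrt3$. Let $G$ be the centered acceptance indicator. Hölder's inequality, (11) and (12) give
$$\sum_t\mathbb E|\Gamma_t|\le\Big(\sum_t\mathbb E|\Gamma_t|^{1/2}\Big)^{2/3}\Big(\sum_t\mathbb E\Gamma_t^2\Big)^{1/3}\le(4nWb)^{1/3}\,4^{-1/3}.$$
The derivative in $q$ of the acceptance probability is $\sum_t\mathbb E\Gamma_t/\sqrt{q(1-q)}$. Its absolute value is therefore at most $3(nW)^{1/3}$. Integrate over an interval of length $2\beta$. □

## B PROOF OF THE MEMORY STAIRCASE

We prove Theorem 3. Write $V$ for the right side of (9). Constants may depend on the language and on $f,g$, but never on the machine or policy.

### B.1 A COMMON REFERENCE LAW

Let $\mathbb E_0$ denote expectation when the words have law $p$, or when (7) has no drift. For a vector $\ell\ge0$ of likelihood ratios, set
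$$\tilde f(\ell)=\Big(\sum_z\pi(z)\ell_z\Big)f(\mu),\qquad\mu(z)\propto\pi(z)\ell_z,\qquad\tilde f(0)=0.$$
An observation with likelihood vector $\ell$ has expected posterior cost $\mathbb E_0\tilde f(\ell)$. Every observation considered here satisfies $\mathbb E_0\ell_z^2\le e^{|\theta_z|^2}$.

Multiply $\tilde f$ by a continuous cutoff that is one when $\max_z\ell_z\le R$ and zero when $\max_z\ell_z\ge2R$. By the second-moment bound, this changes each expected cost by $O(1/R)$. The truncated function is bounded and uniformly continuous, both in $\ell$ and in $\ln\ell$. In particular:

(∗) Likelihood vectors that are close in probability have close expected costs, uniformly.

Let $F(x,A)$ be the truncated $\tilde f$ evaluated at the vector $\ell(x,A)$ of (8). Define $F_{\rm end}$ from $g$ in the same way. For $N$ rounds, set $v_N=F_{\rm end}$ and
$$v_j(x,A)=\frac{F(x,A)}N+\min_{J\in\mathcal F_r}\mathbb E\,v_{j+1}\Big(x+\zeta_J,\ A+\frac JN\Big),\qquad\zeta_J\sim N(0,J/N).\tag{15}$$
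The dynamics commute with translations. By induction, the $v_j$ have a bound and a modulus of continuity that are independent of $j$ and $N$.

Dynamic programming shows that $v_0(0,0)$ is the optimal truncated cost of an $N$-round policy, with running cost evaluated at the start of each round. Within a round, each likelihood ratio changes by a factor that is within $O(N^{-1/2})$ of one in $L^2$. Let $V_N$ be the true optimum over $N$-round policies. By (∗),
$$|v_0(0,0)-V_N|\le O(1/R)+o_N(1).\tag{16}$$
Also $V=\inf_NV_N$, and $V_{kN}\le V_N$ for every positive integer $k$.

### B.2 NO MACHINE BEATS THE BEST POLICY

Fix $N$, and cut the words into blocks at $t_j=\lfloor jT/N\rfloor$. Let $\mathcal G_j$ be generated by $H_{t_0},\dots,H_{t_j}$.

*Reveal the boundary states.* For $t_j\le t<t_{j+1}$, the state $H_t$ is determined by $\mathcal G_j$ and the words read since $t_j$. By concavity, revealing all of these can only reduce the expected cost. The likelihood ratio of the recent words is within $O(N^{-1/2})$ of one in $L^2$, so by (∗) we may drop them at cost $o_N(1)$. It therefore suffices to bound the cost of the posteriors given $\mathcal G_j$.

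*Expand the likelihood.* The boundary states form a Markov chain under every meaning. The likelihood ratio of transition $j$ is
$$\mathbb E_0\Big[\prod_{t_{j-1}<t\le t_j}\Big(1+\frac{\langle\theta_z,\xi_t\rangle}{\sqrt T}\Big)\ \Big|\ \mathcal G_j\Big]=1+\langle\theta_z,U_j\rangle+e_{z,j},$$
where
$$U_j=\mathbb E_0\Big[T^{-1/2}\sum_{t_{j-1}<t\le t_j}\xi_t\ \Big|\ \mathcal G_j\Big].$$
Both $U_j$ and $e_{z,j}$ are martingale differences. The terms in the expansion of the product are orthogonal. Together with Jensen's inequality and the fourth-moment bound for bounded independent sums, this gives
$$\mathbb E_0[e_{z,j}^2\mid\mathcal G_{j-1}]=O(N^{-2}),\qquad\mathbb E_0[|U_j|^4\mid\mathcal G_{j-1}]=O(N^{-2}).\tag{17}$$

Apply Theorem 2 to block $j$, started from the state $H_{t_{j-1}}$. On stair $r<d$, the error term in (6) tends to zero as $T\to\infty$, uniformly in that state. For $r=d$, only $J\preceq I$ is needed. Thus there is a $\mathcal G_{j-1}$-measurable $J_j\in\mathcal F_r$ with
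$$\operatorname{Cov}_0(U_j\mid\mathcal G_{j-1})=J_j/N+o_T(1).\tag{18}$$

Set $\bar X_j=\sum_{i\le j}U_i$ and $\bar A_j=\sum_{i\le j}J_i/N$. Let $T\to\infty$ and then $N\to\infty$. By (17) and (18), each of the following tends to zero in probability, uniformly in $j$:
$$\sum_{i\le j}e_{z,i},\qquad\sum_{i\le N}e_{z,i}^2,\qquad\max_{i\le N}|U_i|,\qquad\sum_{i\le j}\langle\theta_z,U_i\rangle^2-\theta_z^\top\bar A_j\theta_z .$$
Indeed, the first and last are martingales of variance $O(1/N)$, up to $o_T(1)$. The second has mean $O(1/N)$, and the third has fourth moment $O(1/N)$.

Now use $\ln(1+y)=y-y^2/2+O(|y|^3)$. The log likelihood ratio of $\mathcal G_j$ differs from $\ln\ell_z(\bar X_j,\bar A_j)$ by a term that vanishes in probability. The machine's cost is therefore at least
$$\mathbb E_0\Big[\frac1N\sum_{j<N}F(\bar X_j,\bar A_j)+F_{\rm end}(\bar X_N,\bar A_N)\Big]-O(1/R)-o_N(1)-o_T(1).\tag{19}$$

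*Replace the increments by Gaussians.* A superscript $\delta$ denotes convolution in $x$ with a smooth probability kernel of radius $\delta$. Averaging translates of (15) shows that, for every $J\in\mathcal F_r$,
$$v_j^\delta(x,A)\le F^\delta(x,A)/N+\mathbb E\,v_{j+1}^\delta(x+\zeta_J,A+J/N).$$
The first three $x$-derivatives of $v_{j+1}^\delta$ are bounded in terms of $R$ and $\delta$.

Condition on $\mathcal G_j$, and apply this inequality at $(\bar X_j,\bar A_j)$ with $J=J_{j+1}$. By Taylor's theorem, (17) and (18), replacing $\zeta_J$ by $U_{j+1}$ changes the right side by $O_{R,\delta}(N^{-3/2})+o_T(1)$. Sum over $j$, and remove the smoothing using the common modulus of continuity. The expectation in (19) is then at least
$$v_0(0,0)-o_\delta(1)-O_{R,\delta}(N^{-1/2})-o_T(1).$$
Take $T\to\infty$, $N\to\infty$, $\delta\to0$ and $R\to\infty$, in that order. By (16), the lower limit of the optimal machine cost is at least $V$.

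### B.3 MACHINES ATTAIN THE LIMIT

Fix $\eta>0$. By (16), we can choose $R$ and $N$ so that truncation changes costs by at most $\eta$ and $v_0(0,0)\le V+\eta$.

*Make the policy finite.* In each round, record only the cell of a finite partition that contains the increment of $X$. Use small cells inside a large box and one cell outside it. Shift the grid so that cell boundaries have probability zero. Let $\hat X$ be the sum of representatives of the recorded cells. Choose each $J$ to minimize (15) at $(\hat X,A)$.

As the box grows and the cells shrink, $\hat X-X\to0$ in probability at all $N$ boundaries. By uniform continuity of the $v_j$, the total suboptimality in (15) tends to zero.

The likelihood vector of the recorded cells is $\mathbb E_0[\ell(X,A)\mid\text{cells}]$. The vector $\ell(X,A)$ is bounded in $L^2$ and close in probability to $\ell(\hat X,A)$, which is a function of the cells. It is therefore close in $L^1$ to this conditional expectation. By (∗), some finite policy has cost at most $V+3\eta$, even when its posteriors use only the completed cells. Fix that policy.

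*Simulate one round.* Write its matrix as $J=\sum_iw_i\Pi_i$, a finite convex combination of projections of rank at most $r$. Split the corresponding block into pieces with proportions $w_i$. Under meaning $z$, the central limit theorem gives
$$T^{-1/2}\sum_i\ \sum_{t\in\text{piece }i}\Pi_i\xi_t\ \Longrightarrow\ N(J\theta_z/N,\ J/N).\tag{20}$$
This is the law of the policy's increment.

During piece $i$, the machine needs at most $r$ coordinates of $\Pi_i\phi$. Round them to multiples of $1/k$, and keep their sums in counters. Declare an overflow if a sum moves more than $k\sqrt T$ from its known mean under $p$. Each counter then has $O(k^2\sqrt T)$ values. At the end of the piece, subtract the mean, divide by $\sqrt T$, and store the result to precision $1/k$. Then reuse the counters.

Under each meaning, the centered rounding errors contribute $O(1/k)$ in $L^2$ to (20). Kolmogorov's inequality bounds the overflow probability by $O(k^{-2})$. The numbers of pieces and cell histories are fixed, so the memory is
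$$\tfrac r2\log T+O(\log k).$$
On stair $r$, we may let $k\to\infty$ slowly and stay within the budget.

Under each meaning, the machine's finite cell history then converges in law to the policy's. The expected costs of the associated posteriors converge as well. The machine's state contains this history, so by concavity its cost is at most $V+3\eta+o(1)$. Since $\eta$ was arbitrary, Theorem 3 follows. □

## C PROOFS FOR THE PRICE OF MARGINALIZATION

### C.1 PROOF OF COROLLARY 2

*Proof.* For fixed update maps, the best predictions are the conditional laws given the state. Their loss is
$$\sum_{t=0}^{T-1}I(Z;Y_{t+1}\mid H_t)+H(Z\mid H_T)-H(Z).$$
If $Z$ has law $\mu$, a Taylor expansion of (2) gives, uniformly in $\mu$,
$$I(Z;Y)=\frac{\operatorname{tr}\operatorname{Cov}_\mu(\theta)}{2T}+O(T^{-3/2}).$$
Apply Theorem 3 with the concave functions $f(\mu)=\frac12\operatorname{tr}\operatorname{Cov}_\mu(\theta)$ and $g(\mu)=H(\mu)-H(\pi)$.

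Let $\bar\theta_s$ be the posterior mean. Applying Itô's formula to (8) gives
$$d\mu_s(z)=\mu_s(z)\,\langle\theta_z-\bar\theta_s,\ dX_s-J_s\bar\theta_s\,ds\rangle.$$
Applying it again to the entropy gives the identity of Kadota et al. (1971):
$$\mathbb EH(\mu_1)-H(\pi)=-\frac12\,\mathbb E\int_0^1\operatorname{tr}[J_s\operatorname{Cov}_{\mu_s}(\theta)]\,ds.$$
This proves (10). The policy $J_s=I$ shows that $L_d=0$.

Now let $r<d$. The integrand in (10) is at least the smallest eigenvalue of $\operatorname{Cov}_{\mu_s}(\theta)$. Since $\mathbb E|X_s|^2=O(s)$ and $A_s\preceq sI$, there is $s_0>0$, independent of the policy, such that $\mu_s\ge\pi/2$ with probability at least $1/2$ for each $s\le s_0$. On that event,
$$\operatorname{Cov}_{\mu_s}(\theta)\succeq\tfrac12\operatorname{Cov}_\pi(\theta)\succ0.$$
Hence $L_r>0$.

To compare consecutive stairs, take an $r$-policy and add an independent channel with matrix $(I-J_s)/(d-r)$. The sum of the two observations has matrix
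$$J'_s=J_s+\frac{I-J_s}{d-r}\in\mathcal F_{r+1}.$$
In each round, the sum is sufficient for $Z$. The original observation can therefore be generated from it with independent randomness, so $J'$ defines an $(r+1)$-policy. Its posterior mean minimizes every positive semidefinite quadratic loss given both channels, and $I-J'_s=(1-\frac1{d-r})(I-J_s)$. Therefore $L_{r+1}\le(1-\frac1{d-r})L_r<L_r$. □

### C.2 PROOF OF THEOREM 1

*Proof.* Take $\varepsilon_0=L_{d-1}$, and let $C_T^*$ be the least memory giving loss at most $\varepsilon$.

Suppose $C_T^*-\frac d2\log T\to+\infty$ along a subsequence. Then $C_T^*-1$ lies on stair $d$. The optimal loss at this smaller budget tends to zero, contradicting minimality.

Suppose instead that the difference tends to $-\infty$ along a subsequence. Then $\max\{C_T^*,(\frac d2-\frac14)\log T\}$ lies on stair $d-1$. The optimal loss at this budget tends to $L_{d-1}>\varepsilon$, again a contradiction. □

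### C.3 PROOF OF PROPOSITION 1

*Proof.* Run all $K$ conditional machines, using $Kc$ bits. Keep positive weights $w_t$, starting from $w_0=\pi$, and predict with the weighted mixture of the $K$ next-token laws. Let $\tilde w_t$ be the Bayes update of $w_{t-1}$ after $Y_t$.

Set $B=\ln(2KT/\varepsilon)$ and $\delta=2\sqrt{\varepsilon/T}$. Define
$$x_z=\max\Big\{\ln\frac{\tilde w_t(z)}{\max_j\tilde w_t(j)},\,-B\Big\}.$$
Round each $x_z$ randomly and without bias to an adjacent point $\hat x_z\in\delta\mathbb Z$, and put $w_t(z)\propto e^{\hat x_z}$. One coordinate of $\hat x$ is zero, so there are at most $K(B/\delta+2)^{K-1}$ weight vectors. This gives (4).

Hoeffding's lemma gives $\mathbb Ee^{\hat x_z}\le e^{x_z+\delta^2/8}$. By Jensen's inequality, whenever $\tilde w_t(z)>0$, the expectation over the rounding satisfies
$$\mathbb E\ln\frac{\tilde w_t(z)}{w_t(z)}\le\frac{\delta^2}8+\ln(1+Ke^{-B})\le\frac\varepsilon T.$$
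Faithfulness gives $\mathbb P(Y)=\pi(Z)\mathbb P_Z(Y)$. The Bayes updates therefore telescope:
$$\ln\frac{\mathbb P(Y)}{\mathbb Q(Y)}=\ln\tilde w_T(Z)+\sum_{t=1}^{T-1}\ln\frac{\tilde w_t(Z)}{w_t(Z)}.$$
The expectation is at most $\varepsilon$. The rounding seeds are independent of the text, so some fixed choice of seeds gives a token machine with loss at most $\varepsilon$. □

## D PROOF OF FORGETTING AT EQUAL WEIGHTS

We prove Theorem 4. Use the vocabulary $\{\pm1\}^d$, with $p$ uniform and $\phi(a)=a$. For a policy, let $L$ be its cost in (10), and let $e$ be its final Bayes error on the fact.

### D.1 A SOLVABLE GAUSSIAN PRIOR

First use the prior $\theta\sim N(0,\sigma^2I)$ in (7). Choose $\sigma\ge1$ so large that watching only the first coordinate gives error at most $\eta/4$. Then choose $d\ge3r\sigma^2/\eta^2$.

Under any policy, the posterior is Gaussian with covariance $\Sigma_s=(\sigma^{-2}I+A_s)^{-1}$. Since $\operatorname{tr}(J_s\Sigma_s)$ is the derivative of $\ln\det(I+\sigma^2A_s)$,
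$$L=\frac12\int_0^1\mathbb E\operatorname{tr}\Sigma_s\,ds-\frac12\,\mathbb E\ln\det(I+\sigma^2A_1).\tag{21}$$
The log determinant is at most $d\ln(1+\sigma^2r/d)$, because $\operatorname{tr}A_1\le r$.

Put $a_i(s)=\mathbb E(A_s)_{ii}$ and $h(x)=1/(\sigma^{-2}+x)$. On $[0,1]$, the function $h$ is decreasing and $h''\ge2c$ for some $c>0$. We have $(\Sigma_s)_{ii}\ge h((A_s)_{ii})$ and $\sum_ia_i(s)\le rs$. Jensen's inequality and expansion around $rs/d$ give
$$\mathbb E\operatorname{tr}\Sigma_s\ge\sum_ih(a_i(s))\ge d\,h(rs/d)+c\,\big(a_1(s)-rs/d\big)^2.\tag{22}$$
The constant policy $J_s=(r/d)I$ thus optimizes both terms of (21). Its cost is
$$L^{\rm G}=\frac{d(d-r)}{2r}\ln\Big(1+\frac{\sigma^2r}d\Big).$$

Set $\rho=\frac c2(r/d)^3$, and consider two cases.

- If $a_1(1)>3r/d$, then $a_1(s)\ge2r/d$ for $s\ge1-r/d$, because $a_1$ is $1$-Lipschitz. By (22), $L\ge L^{\rm G}+\rho$.
- Otherwise, the mutual information between $\theta^{(1)}$ and the observations is $\frac12\mathbb E\ln(\sigma^2/(\Sigma_1)_{11})\le\sigma^2a_1(1)/2\le\eta^2/2$. Pinsker's inequality gives $e\ge\frac12-\frac\eta2$.

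In both cases,
$$L+\rho e\ge L^{\rm G}+\rho\big(\tfrac12-\tfrac\eta2\big).\tag{23}$$

### D.2 RETURNING TO FINITELY MANY PLANS

Apply the same odd, sign-preserving, finite-valued quantizer to each coordinate of $\theta$. Call the result $\theta'$, and write $L',e'$ for the costs under its law. Choose quantizers so that $\theta'\to\theta$ in $L^4$. We claim that $L'\to L$ and $e'\to e$ uniformly over policies.

For a fixed policy, the observation laws at parameters $\theta$ and $\theta'$ have divergence at most $|\theta-\theta'|^2/2$. The two joint laws of $(\theta,\theta',\text{observations})$ therefore differ in total variation by at most $\mathbb E|\theta-\theta'|/2$. This proves the claim for $e$.

Each of $L$ and $L'$ is a minimum over estimators of a quadratic loss with weight $0\preceq I-J_s\preceq I$. The minimizers are posterior means, whose fourth moments are uniformly bounded. Clipping them to a large ball changes the loss by a uniformly small amount. A clipped estimator can be transferred between the two models using the total variation and fourth-moment bounds. This proves the claim for $L$.

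Fix a sufficiently fine quantizer, and let the plan $Z$ be $\theta'$. By (23), every $r$-policy for this finite language satisfies
$$L'+\rho e'\ge L_r+\rho\big(\tfrac12-\eta\big).$$
Apply Theorem 3 as in Appendix C.1, adding $\rho$ times the Bayes error to $g$. Every machine on stair $r$ then satisfies
$$\text{loss}+\rho\cdot\text{error}\ge L_r+\rho\big(\tfrac12-\eta\big)-o(1).$$
If its loss is $L_r+o(1)$, the second claim of Theorem 4 follows.

For the first claim, watching the first coordinate has error at most $\eta/2$ once the quantizer is fine enough. Apply Theorem 3 on stair one, with $f=0$ and $g$ the Bayes error. The subsequence argument of Appendix C.2 shows that $\frac12\log T+O(1)$ bits give error at most $\eta$. □
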